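\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[mathscr]{eucal}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CP}{\mathrm{C}\Pi}
\newcommand{\Mir}{\mathscr{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bt}{{\boldsymbol{t}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bz}{{\boldsymbol{z}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Discretizing spans of multivariate Chebyshev polynomials by random
rank-1 lattices: a short proof}
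\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Let $I\subset\N_0^d$ be a finite nonempty index set. A theorem of K\"ammerer
states that logarithmically many random cosine transformed rank-1 lattices
determine, with high probability, every polynomial in the span of the
Chebyshev polynomials indexed by $I$. The common lattice size is a prime
$M\ge c(|\Mir(I)|-1)$, $c>1$, modulo which the elements of the mirrored index
set $\Mir(I)$ are distinct.

We give a short, self-contained proof. It counts the roots of a univariate
polynomial and the solutions of a linear congruence, and it needs no sampling
matrices, discrete orthogonality, reconstruction formula, or concentration
inequality. For $L$ lattices it bounds the failure probability by $|I|c^{-L}$,
which implies the original statement.

A separate argument shows that, under the same assumptions and for $|I|\ge2$,
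already $L\ge\lceil\log_2\log_2|I|\rceil+\log_c(2/\delta)$ lattices fail with
probability at most $\delta\in(0,1]$.
\end{abstract}

\section{Introduction}

Functions of many variables on $[-1,1]^d$ are often approximated by polynomials
\begin{equation}\label{eq:P}
P=\sum_{\bk\in I}\hat c_\bk T_\bk ,\qquad \hat c_\bk\in\R,
\end{equation}
where the $T_\bk$ are products of univariate Chebyshev polynomials and
$I\subset\N_0^d$ is a finite set that need not have any structure. These
polynomials form the space $\CP(I)$. A finite set $\X\subset[-1,1]^d$ is a
\emph{spatial discretization} of $\CP(I)$ if the values of $P$ on $\X$ determine
its coefficients. By linearity, this means that no $P$ with a nonzero
coefficient vanishes on all of $\X$.

Cosine transformed rank-1 lattices are attractive sampling sets because a
polynomial can be evaluated on them by a univariate fast Fourier transform. A
single such lattice can serve as a spatial discretization
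\cite{PoVo15,KMNN21}, but it may have to be very large. Unions of smaller random
lattices were analyzed for trigonometric polynomials in \cite{Kae19} and for
Chebyshev polynomials in \cite{Kae24}. The main theoretical result of the latter
paper, \cite[Theorem~4.3]{Kae24}, concerns $L$ independent random lattices of
prime size $M\ge c(|\Mir(I)|-1)$, $c>1$, where the elements of the mirrored
index set $\Mir(I)$, cf.~\eqref{eq:mirror}, are distinct modulo $M$. It states
that for $\delta\in(0,1]$ and
\begin{equation}\label{eq:Lold}
L\ge\left\lceil\Big(\frac{c}{c-1}\Big)^2\,\frac{\ln|I|-\ln\delta}{2}\right\rceil
\end{equation}
their union is a spatial discretization of $\CP(I)$ with probability at least
$1-\delta$.

The proof in \cite{Kae24} factors the Chebyshev matrix through a Fourier matrix.
A series of lemmas then transfers the linear independence of individual columns
between these matrices and between sampling sets. Discrete orthogonality, an
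aliasing estimate from \cite{Kae19}, Hoeffding's inequality, and a union bound
finish the argument. The shortest alternative that we can assemble from the
literature has two parts. First, the character property of lattice rules gives a
formula for each coefficient, as in ``plan~B'' of Kuo, Migliorati, Nobile, and
Nuyens \cite{KMNN21}, and each index is assigned to a lattice on which its
formula is exact. Second, one bounds the probability that no such assignment
exists, as Cai and Goda do in the periodic case \cite[Lemma~4.1]{CaGo26}.

Both routes show how each coefficient can be recovered. We look instead at a
single polynomial that vanishes on all the lattices, and at just one of its
nonzero coefficients. On each lattice this polynomial becomes a univariate
polynomial with more roots than its degree, so the chosen term must cancel
against another term. This observation, Lemma~\ref{lem:cancel}, replaces all the
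linear algebra of \cite{Kae24} and the first part of the alternative. The
cancellations form a system of $L$ linear congruences, and one count of such
systems proves the theorem, cf.\ Theorem~\ref{thm:main}.

The cancelling term must itself occur in the vanishing polynomial. This is not
needed for Theorem~\ref{thm:main}, but it leads to a stronger result. For fixed
$c$ and $\delta$, the same random draw succeeds with
$\mathcal{O}(\log\log|I|)$ lattices, cf.\ Corollary~\ref{cor:loglog} and
Table~\ref{tab:L}. All our results concern unique reconstruction. Like
\cite[Theorem~4.3]{Kae24}, they give no bound on condition numbers.

\begin{table}[ht]
\centering\small
\begin{tabular}{lc}
\toprule
\textsc{Result} & \textsc{Sufficient lower bound on $L$}\\
\midrule
\cite[Theorem~4.3]{Kae24} & $\frac12\big(\frac{c}{c-1}\big)^2\ln(|I|/\delta)$\\[3pt]
Theorem~\ref{thm:main} & $\log_c(|I|/\delta)$\\[3pt]
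Corollary~\ref{cor:loglog}, $|I|\ge2$ &
$\lceil\log_2\log_2|I|\rceil+\log_c(2/\delta)$\\
\bottomrule
\end{tabular}
\caption{Numbers of random lattices that guarantee a failure probability of at
most $\delta$. In each row, $M\ge c(|\Mir(I)|-1)$ is a prime modulo which the
elements of $\Mir(I)$ are distinct.}\label{tab:L}
\end{table}

\begin{remark}
The ingredients are not new. The substitution in Lemma~\ref{lem:cancel} is the
randomized Kronecker substitution of sparse interpolation \cite{ArRo14,AGR16},
and the lemma is a contrapositive form of the known fact that a coefficient
without aliasing can be recovered \cite{KMNN21,Kae24}. The count of solutions of
one congruence is that of \cite[Lemma~3.1]{Kae19}. The periodic analogue of the
bound $|I|c^{-L}$, obtained without Hoeffding's inequality, is in
\cite[Lemma~4.1]{CaGo26}, and our count does the same arithmetic in one step.
What Section~\ref{sec:theory} contributes is the shorter route from these facts
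to the theorem.

Discarding indices whose coefficients are already determined, as we do in
Section~\ref{sec:improve}, is used in \cite[Section~4]{Kae19} and
\cite[Sections~3 and~5.2]{Kae24} to choose lattices adaptively. A doubly
logarithmic number of rounds, caused by repeated squaring of a collision rate,
is familiar from multilevel hashing \cite{BrKa90}. We are not aware of an
earlier bound of this kind for lattice sampling.
\end{remark}

Section~\ref{sec:pre} gives the definitions and the one identity that we need.
Section~\ref{sec:theory} proves the theorem. Section~\ref{sec:improve}, on which
that proof does not depend, reduces the number of lattices.

\subsubsection*{Notation}
For $\bh\in\Z^d$, we write $|\bh|:=(|h_1|,\dots,|h_d|)$, and $\|\bh\|_0$ is the
number of nonzero components of $\bh$. The mirrored index set of
$I\subset\N_0^d$ is
\begin{equation}\label{eq:mirror}
\Mir(I):=\{\bh\in\Z^d\colon|\bh|\in I\}\supset I .
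\end{equation}
Cosines and congruences of vectors are meant componentwise, and $n\bmod M$ is
the residue of $n$ in $\{0,\dots,M-1\}$.

\section{Chebyshev polynomials and rank-1 lattices}\label{sec:pre}

We use the normalization of \cite{Kae24}, i.e., $T_0=1$ and
\[
T_n(\cos\theta)=\sqrt2\cos(n\theta)
=2^{-1/2}\big(\e^{\ii n\theta}+\e^{-\ii n\theta}\big),
\qquad n\in\N,\ \theta\in\R,
\]
and we set $T_\bk(\bx):=\prod_{j=1}^dT_{k_j}(x_j)$. Multiplying out these
products in \eqref{eq:P} gives, for all $\bt\in\R^d$,
\begin{equation}\label{eq:expand}
P(\cos(2\pi\bt))=\sum_{\bh\in\Mir(I)}a_\bh\,\e^{2\pi\ii\,\bh\cdot\bt},
\qquad a_\bh:=2^{-\|\bh\|_0/2}\,\hat c_{|\bh|}.
\end{equation}
The cosine transformed rank-1 lattice with generating vector $\bz\in\Z^d$ and
size $M\in\N$ is
\[
\X(\bz,M):=\{\cos(2\pi j\bz/M)\colon j=0,\dots,M-1\}\subset[-1,1]^d .
\]

\section{Theory on unions of random lattices}\label{sec:theory}

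\begin{lemma}\label{lem:cancel}
Let $P\in\CP(I)$ vanish on $\X(\bz,M)$, and let $\bk\in I$ with
$\hat c_\bk\ne0$. Then $\bh\cdot\bz\equiv\bk\cdot\bz\pmod M$ for some
$\bh\in\Mir(I)\setminus\{\bk\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:expand}, the polynomial
$\sum_{\bh\in\Mir(I)}a_\bh\,w^{\,\bh\cdot\bz\bmod M}$ vanishes at the $M$ points
$w=\e^{2\pi\ii j/M}$. Its degree is less than $M$, so it is the zero polynomial.
Since $a_\bk\neq0$, the exponent $\bk\cdot\bz\bmod M$ must occur a second time.
\end{proof}

\begin{theorem}\label{thm:main}
Let $I\subset\N_0^d$ be finite and nonempty, let $c>1$, and let
$M\ge c(|\Mir(I)|-1)$ be a prime modulo which the elements of $\Mir(I)$ are
distinct. Draw $\bz_1,\dots,\bz_L$ independently and uniformly from
$\{0,\dots,M-1\}^d$. Then $\X:=\bigcup_{\ell=1}^L\X(\bz_\ell,M)$ fails to be a
spatial discretization of $\CP(I)$ with probability at most $|I|\,c^{-L}$.

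For $\delta\in(0,1]$, this is at most $\delta$ if $L\ge\log_c(|I|/\delta)$, and
in particular if $L$ satisfies \eqref{eq:Lold}.
\end{theorem}

\begin{proof}
If $\X$ fails, then some $P\in\CP(I)$ with a coefficient $\hat c_\bk\neq0$
vanishes on $\X$. By Lemma~\ref{lem:cancel}, there are
$\bh_1,\dots,\bh_L\in\Mir(I)\setminus\{\bk\}$ with
\begin{equation}\label{eq:system}
(\bh_\ell-\bk)\cdot\bz_\ell\equiv0\pmod M,\qquad \ell=1,\dots,L.
\end{equation}
There are $|I|\,(|\Mir(I)|-1)^L\le|I|\,(M/c)^L$ choices of
$(\bk,\bh_1,\dots,\bh_L)$. For each choice, some component of $\bh_\ell-\bk$ is
invertible modulo $M$, so the $\ell$th congruence determines one component of
$\bz_\ell$ from the others. Hence each system \eqref{eq:system} holds for a
fraction $M^{-L}$ of all draws, and at most a fraction $|I|\,c^{-L}$ of the draws
fails.

Finally, \eqref{eq:Lold} implies $L\ge\log_c(|I|/\delta)$, because
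$4t(1-t)\le1$ gives
\[
\ln c=\int_{1/c}^1\frac{\mathrm{d}t}{t}\ge\int_{1/c}^14(1-t)\,\mathrm{d}t
=2\Big(\frac{c-1}{c}\Big)^2 . \qedhere
\]
\end{proof}

\begin{remark}
The last assertion of Theorem~\ref{thm:main} is \cite[Theorem~4.3]{Kae24}. Our
assumptions on $M$ are the ones written there as
$M\ge\lambda\ge c(|\Mir(I)|-1)$ and $|\Mir(I)_{\bmod M}|=|\Mir(I)|$. The same
count with $\bk$ fixed also gives the intermediate result
\cite[Theorem~4.2]{Kae24}: the index $\bk$ aliases on all $L$ lattices with
probability at most $c^{-L}\le\e^{-2L((c-1)/c)^2}$.
\end{remark}

\section{Improvement of the number of lattices}\label{sec:improve}

We now add the lattices one at a time and apply Lemma~\ref{lem:cancel} only to
the indices that still occur in a vanishing polynomial. The sampling set remains
the one of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:improve}
Let $I$, $c$, $M$, and $\X$ be as in Theorem~\ref{thm:main}, and let $m$ be an
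integer with $0\le m<L$. Then $\X$ fails to be a spatial discretization of
$\CP(I)$ with probability at most
\[
|I|^{2^{-m}}\,c^{-(L-m)} .
\]
\end{theorem}

\begin{proof}
For $0\le\ell\le L$, let $I_\ell$ be the set of all $\bk\in I$ such that
$\hat c_\bk\ne0$ for some $P\in\CP(I)$ that vanishes on the first $\ell$
lattices. Then $I=I_0\supset I_1\supset\dots\supset I_L$, the set $I_\ell$
depends only on $\bz_1,\dots,\bz_\ell$, and $\X$ fails if and only if
$I_L\ne\emptyset$. We put
\[
s_\ell:=|\Mir(I_\ell)|=\sum_{\bk\in I_\ell}2^{\|\bk\|_0},
\qquad q_\ell:=\frac{\max(s_\ell-1,0)}{M}\le\frac1c ,
\]
and we write $\Prob_\ell$ and $\E_\ell$ for probability and expectation with
respect to $\bz_\ell$ when $\bz_1,\dots,\bz_{\ell-1}$ are fixed.

A polynomial in $\CP(I)$ that vanishes on the first $\ell\ge1$ lattices lies in
$\CP(I_{\ell-1})$. Hence, by Lemma~\ref{lem:cancel} applied to $I_{\ell-1}$, an
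index $\bk\in I_{\ell-1}$ can remain in $I_\ell$ only if
$(\bh-\bk)\cdot\bz_\ell\equiv0\pmod M$ for some
$\bh\in\Mir(I_{\ell-1})\setminus\{\bk\}$. Each of these congruences has
probability $1/M$, so
\begin{equation}\label{eq:survive}
\Prob_\ell(\bk\in I_\ell)\le q_{\ell-1},\qquad \bk\in I_{\ell-1}.
\end{equation}
Summing with the weights $2^{\|\bk\|_0}$ gives
$\E_\ell\,s_\ell\le q_{\ell-1}s_{\ell-1}$. If $s_{\ell-1}>0$, then
$s_\ell\le s_{\ell-1}$ implies $q_\ell\le q_{\ell-1}s_\ell/s_{\ell-1}$, and if
$s_{\ell-1}=0$, then $q_\ell=0$. In both cases,
\[
\E_\ell\,q_\ell\le q_{\ell-1}^2 .
\]
We use this in two ways. Since $q_{\ell-1}\le1/c$, induction gives
$\E\,q_\ell\le c^{-(\ell+1)}$ for $0\le\ell\le L$. By Jensen's inequality, we
also have $\E\,q_\ell^{\alpha}\le\E\,q_{\ell-1}^{2\alpha}$ for $0<\alpha\le1$
and $1\le\ell\le L$.

Now let $\theta:=2^{-m}$. From \eqref{eq:survive} we get
$\Prob_L(I_L\ne\emptyset)\le\min(1,|I|\,q_{L-1})\le(|I|\,q_{L-1})^\theta$.
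Taking expectations and doubling the exponent $m$ times yields
\[
\Prob(I_L\ne\emptyset)\le|I|^\theta\,\E\,q_{L-1}^{\theta}
\le|I|^\theta\,\E\,q_{L-1-m}\le|I|^\theta\,c^{-(L-m)} . \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:loglog}
Let $I$, $c$, $M$, and $\X$ be as in Theorem~\ref{thm:main}, with $|I|\ge2$. If
$\delta\in(0,1]$ and
\[
L\ge\lceil\log_2\log_2|I|\rceil+\log_c(2/\delta),
\]
then $\X$ is a spatial discretization of $\CP(I)$ with probability at least
$1-\delta$.
\end{corollary}

\begin{proof}
For $m:=\lceil\log_2\log_2|I|\rceil$, we have $0\le m<L$, $|I|^{2^{-m}}\le2$, and
$c^{-(L-m)}\le\delta/2$. Apply Theorem~\ref{thm:improve}.
\end{proof}

\begin{remark}
Suppose that $|I|\ge2$ and that no component of an index in $I$ exceeds
$|\Mir(I)|$. By Bertrand's postulate, there is a prime $M$ with
$2|\Mir(I)|<M\le4|\Mir(I)|$. It satisfies the assumptions of
Theorem~\ref{thm:main} with $c=2$, and $|\X|\le4L\,|\Mir(I)|$. For fixed
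$\delta$, Corollary~\ref{cor:loglog} therefore gives discretizations with
$\mathcal{O}(|\Mir(I)|\log\log|I|)$ nodes as $|I|\to\infty$. For example, with
$|I|=2^{16}$, $c=2$, and $\delta=1/100$, the three rows of Table~\ref{tab:L}
require $32$, $23$, and $12$ lattices. For the choice $\delta=|I|^{-r}$, $r>0$,
made in \cite{Kae24}, our bound on $L$ is still of order $\log|I|$, and only the
constant improves.
\end{remark}

\section*{Conclusion}

If a polynomial in $\CP(I)$ vanishes on a cosine transformed rank-1 lattice,
then each of its terms cancels against another one. Counting the congruences
that express these cancellations proves \cite[Theorem~4.3]{Kae24} in a few
lines. Under the same assumptions on the prime lattice size, and for fixed $c$
and $\delta$, tracking which terms can still occur reduces the number of
lattices from $\mathcal{O}(\log|I|)$ to $\mathcal{O}(\log\log|I|)$. We have not
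addressed the conditioning of the resulting sampling matrices.

\end{document}
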